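# Risk Aversion Is Exponentially Harder than Risk Seeking: The Risk-Sample Tradeoff in MDPs of Small Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in episodic reinforcement learning under exponential utility with risk parameter $\beta$. Fei, Yang, Chen, Wang and Xie (2020) identified a cost that is exponential in $|\beta|H$, where $H$ is the episode length. We determine how far their bounds can be improved when the MDP is stationary and its optimal value function has span $D\le H$. Let $L=e^{|\beta|H}$ and $B=e^{|\beta|D}$. For spans at least logarithmic in $H$, the minimax regret over $K$ episodes is

$$\min\{K,\ B^{1/3}K^{2/3},\ \sqrt{LK}\}\ \text{ if }\beta>0,\qquad \min\{K,\ L+B^{1/3}K^{2/3},\ \sqrt{LK}\}\ \text{ if }\beta<0.$$

These formulas hold up to factors polynomial in $H$, $e^{|\beta|}$, $\log K$ and the number of actions $A$. The degree depends on the number of states, and we prove that it must. The second formula assumes $A\ge|\beta|H$. For every $A\ge3$, its lower bound holds with the additive term $L^{1-2/A}$.

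Thus a risk-seeking agent can replace the horizon by the span in the exponent, but only by accepting the rate $K^{2/3}$. A risk-averse agent suffers linear regret for exponentially many episodes, even with three states and constant span.

## 1 Introduction

In risk-sensitive reinforcement learning (RL), an agent cares about the variability of its total reward $R$ as well as its mean. The classical criterion [10] is

$$V=\frac1\beta\log \mathbb E\, e^{\beta R},$$

which is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$.

Fei, Yang, Chen, Wang and Xie [6] began the regret analysis of this objective. They described a *risk-sample tradeoff* with two endpoints. Regret $KH$ is available without learning, whereas regret of order $\sqrt K$ carries a factor exponential in $|\beta|H$. Their bounds depend on $\beta$ only through $|\beta|$.

Their hard instance is a lottery. A single transition of probability about $e^{-|\beta|H}$ decides between two absorbing states whose values differ by $H$. In many environments no state is so much better than another, because a good policy can recover from bad luck. The usual measure of this property is the *span* of the optimal value function, which can replace the horizon as the scale of risk-neutral regret bounds [2, 17]. Can the span also replace the horizon in the exponent?

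For transition kernels that vary with the step, we show that it cannot. For stationary MDPs, a class that includes the hard instance of [6], the answer depends on the sign of $\beta$ and on the desired rate. The table gives the smallest possible coefficient of $K^\alpha$ in a regret bound valid for all $K$. It fixes $\beta$ and the number of states, omits polynomial factors, and assumes $A\ge|\beta|H$ in the risk-averse case.

| | $\alpha=\frac12$ | $\frac12<\alpha<\frac23$ | $\frac23\le\alpha<1$ |
|---|---|---|---|
| Unrestricted span | $e^{\lvert\beta\rvert H/2}$ | $e^{(1-\alpha)\lvert\beta\rvert H}$ | $e^{(1-\alpha)\lvert\beta\rvert H}$ |
| Logarithmic span, $\beta<0$ | $e^{\lvert\beta\rvert H/2}$ | $e^{(1-\alpha)\lvert\beta\rvert H}$ | $e^{(1-\alpha)\lvert\beta\rvert H}$ |
| Logarithmic span, $\beta>0$ | $e^{\beta H/2}$ | $e^{(2-3\alpha)\beta H}$ | $1$ |

**Our contributions.**

- We prove that risk-averse regret is linear for exponentially many episodes in stationary MDPs of constant span (Theorem 2).
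- We give an algorithm whose risk-seeking regret is of order $K^{2/3}$, with a coefficient that is exponential in the span and polynomial in the horizon (Theorem 1). Together these results separate the two signs exponentially.
- We prove that every rate below $K^{2/3}$ brings back an exponential factor in $H$, and we find its exponent (Theorems 3 and 5). The example needs only logarithmic span and no transition probability that shrinks with $H$.
- We prove that the degree of the polynomial in $H$ must grow linearly with the number of states, and that stationarity is necessary (Theorem 4).

**Related work.** Fei et al. [7] used the exponential Bellman equation to reduce the factor in the upper bounds of [6] to $e^{|\beta|H}$. Fei and Xu [8] gave gap-dependent bounds. Liang and Luo [13] identified errors in the lower-bound proof of [6] and proved a replacement for $\beta>0$. Hu and Leung [11] attained the factor $e^{|\beta|(H-1)/2}$ on a class of MDPs.

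The closest work is that of Essakine and Vernade [5]. They show that policy identification costs $e^{|\beta|G_{\max}}$ for either sign, where $G_{\max}$ is the largest achievable return. They trace this cost to the mismatch between the true and the exponentially tilted trajectory laws. Bounds for discounted MDPs with a simulator [1, 14] also have the same exponential factor for both signs. A small span is compatible with $G_{\max}=H$, so these results do not settle our question. To our knowledge, neither the separation between the signs nor the $K^{2/3}$ regime has appeared before.

Several tools are borrowed:

- The rate $K^{2/3}$ for problems in which information must be paid for is familiar from partial monitoring [3].
- Waiting states appear in the lower bounds of [4].
- Pessimism combined with coverage of the optimal policy comes from offline RL [16].
- Polynomial corrections to exponential growth are classical in multiplicative dynamic programming [18]. We need a version that is uniform over transition probabilities, and we obtain it by loop erasure.

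**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$. Inequalities and minima of vectors are entrywise.

## 2 Problem setup

### 2.1 Episodic MDPs, objective and span

A stationary MDP has $S$ states, $A\ge2$ actions, an unknown kernel $P(s'|s,a)$, and a known reward function $r(s,a)\in[0,1]$. Each episode starts at a fixed state $s_1$ and lasts $H\ge4$ steps. As in [6], a policy is a sequence $\pi=(\pi_h)_{h\in[H]}$ of maps from states to actions. Its value is

$$V_h^\pi(s)=\frac1\beta\log\mathbb E^\pi\Big[\exp\Big(\beta\sum_{t=h}^H r(s_t,a_t)\Big)\,\Big|\,s_h=s\Big],$$

and $V_h^*=\max_\pi V_h^\pi$. The *span* of the MDP is $\max_{h,s,s'}\,(V_h^*(s)-V_h^*(s'))$.

Given a bound $D\le H$ on the span, we set

$$b=|\beta|,\qquad u=e^b,\qquad B=e^{bD},\qquad L=e^{bH}.$$

We assume $b\ge1/H$, since otherwise $L<e$ and there is no exponential cost to remove.

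### 2.2 Bellman equations and regret

We use the exponential form of the Bellman equations [7, 10], normalized to treat both signs together. Define the *weights*

$$w(s,a)=e^{b\,r(s,a)}\ \text{ if }\beta>0,\qquad w(s,a)=e^{b(1-r(s,a))}\ \text{ if }\beta<0.$$

Specifying rewards in $[0,1]$ is equivalent to specifying weights in $[1,u]$. Let

$$Z_h^\pi(s)=\mathbb E^\pi\Big[\prod_{t=h}^H w(s_t,a_t)\,\Big|\,s_h=s\Big]\in[1,L].$$

Then $V_h^\pi=\frac1b\log Z_h^\pi$ for $\beta>0$, and $V_h^\pi=H-h+1-\frac1b\log Z_h^\pi$ for $\beta<0$. Write $\mathrm{opt}$ for $\max$ when $\beta>0$ and for $\min$ when $\beta<0$. The optimal values are $Z_h^*=\mathcal T_P^{H+1-h}\mathbf 1$, where

$$(\mathcal T_Pf)(s)=\operatorname*{opt}_a\ w(s,a)\sum_{s'}P(s'|s,a)f(s'). \tag{1}$$

The span is at most $D$ exactly when $\max_s Z_h^*(s)\le B\min_s Z_h^*(s)$ for all $h$.

Abbreviate $Z^\pi=Z_1^\pi(s_1)$ and $Z^*=Z_1^*(s_1)$. The loss of a policy is

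$$\ell(\pi)=V_1^*(s_1)-V_1^\pi(s_1)=\tfrac1b\,|\log Z^\pi-\log Z^*|\le H. \tag{2}$$

An algorithm chooses $\pi^k$ before episode $k$, possibly at random, and $\mathrm{Regret}(K)=\sum_{k\le K}\ell(\pi^k)$. Let $\mathfrak R(K)$ be the minimax expected regret over stationary MDPs with at most $S$ states, at most $A$ actions and span at most $D$.

## 3 Algorithms

Let $\iota=\log(3S^2AHK^2)$. Let $N_k(s,a)$ be the number of visits to $(s,a)$ before episode $k$, pooled over steps, and let $\hat P_k$ be the empirical kernel. For an unvisited pair, set $N_k(s,a)=1$ and $\hat P_k(\cdot|s,a)=0$.

### 3.1 Value iteration in a shrunken model

Recursion (1) makes sense for any nonnegative array $P'$, even if its rows do not sum to one. A policy is *greedy for $P'$* if it attains the optimum in this recursion at every step and state.

> **Algorithm 1.** Input: $K$ and an exploration length $n\ge1$.
>
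> 1. In episodes $k\le n$, draw all entries $\pi_h^k(s)$ independently and uniformly.
> 2. In episodes $k>n$, play a greedy policy for
> $$\underline P_k(s'|s,a)=\Big(\sqrt{\hat P_k(s'|s,a)}-\sqrt{\iota/N_k(s,a)}\Big)_+^2 .$$

**Mechanism of Algorithm 1.** With high probability $\underline P_k\le P$, so the algorithm underestimates every $Z^\pi$. This is pessimism when $\beta>0$ and optimism when $\beta<0$.

A risk seeker can ignore transitions it has not seen, because it loses at most their share of $Z^*$. Lemma 6 bounds that share by a multiple of the probability that random play sees the transition. A risk-averse agent has no such protection. An unseen state may contribute little to $Z^*$ and a great deal to $Z^\pi$ when $\pi$ acts badly there.

### 3.2 An optimistic algorithm for large $K$

> **Algorithm 2.** In episode $k$, maximize $V_1^\pi(s_1)$ jointly over policies $\pi$ and stochastic kernels $P'$ satisfying $|\sqrt{P'}-\sqrt{\hat P_k}|\le\sqrt{\iota/N_k}$ entrywise. Play the maximizing policy.

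This is standard model-based optimism. We use it only for the regime in which the span no longer helps.

## 4 Main results

### 4.1 Regret upper bounds

Let $\Gamma=(AHu)^{S-1}$. Set $\Lambda=uS\Gamma^2$ if $\beta>0$, and $\Lambda=u\Gamma(S\Gamma)^{S+1}$ if $\beta<0$.

**Theorem 1.** *On every stationary MDP of span at most $D$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le H(n+1)+16H^2S\iota\,K\sqrt{\frac{A\Lambda B}{n}}+\mathbb I\{\beta<0\}\cdot32H^3S^2A\iota^2L .$$

The proof is in Appendices B and C. The choice $n=\lceil B^{1/3}K^{2/3}\rceil$ makes the first two terms proportional to $B^{1/3}K^{2/3}$. The choice $n=\lceil K^{2/3}\rceil$ needs no knowledge of $D$ and gives $\sqrt B\,K^{2/3}$. For $\beta>0$, the factor $L$ does not appear.

The next bound is auxiliary. It is a regret counterpart of the exponent in [5], with cruder polynomial factors.

**Proposition 1.** *On every stationary MDP, Algorithm 2 satisfies* $\mathbb E\,\mathrm{Regret}(K)\le H+6b^{-1}HS\iota\sqrt{ALK}$.

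For comparison, a simulator lets the span replace the horizon for both signs, with no factor exponential in $S$.

**Proposition 2.** *Suppose the span is at most $D$. Draw $N$ independent transitions from every pair $(s,a)$, and form $\underline P$ with $\iota_0=\log(2S^2A/\delta)$ in place of $\iota$. If $\xi:=4\sqrt{2SB\iota_0/N}\le1/(2H)$, then with probability at least $1-\delta$ a greedy policy for $\underline P$ has loss at most $2H\xi/b$.*

Both propositions are proved in Appendix D.

### 4.2 Regret lower bounds

Without a simulator, a risk-averse agent cannot avoid an additive exponential term.

**Theorem 2.** *Let $\beta<0$ and $A\ge3$. For every algorithm and every $K$, there is a stationary MDP with three states, $A$ actions and span at most $b^{-1}\log(1+u)$ on which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K2\Big[\Big(1-\frac2A\Big)(H-1)-\frac{\log(2K+u)}{b}\Big].$$

The proof is in Appendix E. For example, take $\beta=-1$ and $A=4$. The span is below $1.32$, yet for large $H$ the regret is of order $KH$ whenever $K\le e^{H/4}$. This is the order of the regret of not learning at all. For $\beta=+1$ and the same span bound, Theorem 1 gives regret $\mathrm{poly}(H)\,K^{2/3}\log(2K)$.

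The next theorem shows that a small span does not improve the coefficient of $\sqrt K$ for either sign. Define

$$B_0=2Hu^3,\qquad \Phi(K)=\min\{K,\ B^{1/3}K^{2/3},\ \sqrt{LK}\}.$$

**Theorem 3.** *Let $\beta$ have either sign and suppose $B_0\le B\le L$. For every algorithm and every $K$, there is a stationary MDP with seven states, three actions and span at most $D$ on which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\Phi(K)}{46\,b\,H^{7/2}u^5}.$$

*If $B=B_0$, all its nonzero transition probabilities are at least $\frac14\min\{e^{-b},1-e^{-b}\}$.*

The proof is in Appendix F. The optimal policy in the example waits in a state whose survival probability cancels its weight, and makes a binary choice at step $H-1$. The choice affects the value, but it is observed in only about one episode in $L$. The agent can observe it more often by choosing early, at a fixed cost per episode. These two sources of information produce the terms $\sqrt{LK}$ and $B^{1/3}K^{2/3}$.

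Finally, the degree of the polynomial in Theorem 1 must grow with $S$.

**Theorem 4.** *Let $\beta$ have either sign, let $m\in[H-2]$, and set*

$$G=\Big(1+\frac{(u-1)(H-2)}{m}\Big)^m .$$

*For every algorithm and every $K$, there is a stationary MDP with $m+3$ states, two actions and span at most $b^{-1}\log(Hu^2)$ on which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\min\{K,\sqrt{GK}\}}{32Hu}.$$

*For $m=H-2$ we have $G=L/u^2$, and three states suffice if the kernel may depend on the step.*

The proof is in Appendix G. For fixed $\beta$ and $S=m+3$, the quantity $G$ has order $H^{S-3}$. Taking $K=\lceil G\rceil$ shows that the coefficient of $K^{2/3}$ has degree at least $S/3-2$ in $H$. Theorem 1 achieves degree $O(S)$ when $\beta>0$.

### 4.3 The risk-sample tradeoff

**Theorem 5.** *Let $S\ge7$, $A\ge3$ and $B_0\le B\le L$. Up to a factor $(AHu)^{O(S^2)}\log^2(2K)$ in either direction,*

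$$\mathfrak R(K)=\begin{cases}\min\{K,\ B^{1/3}K^{2/3},\ \sqrt{LK}\}&\text{if }\beta>0,\\[2pt] \min\{K,\ L+B^{1/3}K^{2/3},\ \sqrt{LK}\}&\text{if }\beta<0\text{ and }A\ge bH.\end{cases}$$

*For $\beta>0$, the exponent $O(S^2)$ can be replaced by $O(S)$. For $\beta<0$ and any $A\ge3$, the upper bound holds as stated, and the lower bound holds with $L^{1-2/A}$ in place of the additive term $L$.*

*Proof.* The upper bounds follow from (2), Theorem 1 and Proposition 1. Theorem 3 gives the lower bound $\Phi(K)$ for both signs, with the stated slack because $b\le u$.

For $\beta<0$, put $L'=u^{(H-1)(1-2/A)}$. Then $L'\ge L^{1-2/A}/u$, and $L^{1-2/A}\ge L/e^2$ if $A\ge bH$. Since

$$\min\{K,\ L'+B^{1/3}K^{2/3},\ \sqrt{LK}\}\le\min\{K,L'\}+\Phi(K),$$

it remains to prove a lower bound of $\min\{K,L'\}$ with the same slack. If $L'<8u$, this follows from $\Phi(K)\ge1$. Otherwise apply Theorem 2 to the first $K'=\min\{K,\lfloor L'/8\rfloor\}$ episodes. We have $2K'+u\le L'/2$, so the regret is at least $K'\log 2/(2b)$. ∎

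**Corollary 1.** *For $\alpha\in[\frac12,1]$, let $C_\alpha=\sup_K\mathfrak R(K)/(K^\alpha\log^2(2K))$. In the setting of Theorem 5, up to a factor $(AHu)^{O(S^2)}$,*

$$C_\alpha=\begin{cases}L^{2-3\alpha}B^{2\alpha-1}&\text{if }\beta>0\text{ and }\alpha\le2/3,\\ B^{1-\alpha}&\text{if }\beta>0\text{ and }\alpha\ge2/3,\\ L^{1-\alpha}&\text{if }\beta<0\text{ and }A\ge bH.\end{cases}$$

*Proof.* The function $\Phi$ has successive exponents $1,\frac23,\frac12$. Its breakpoints are $K=B$ and $K=L^3/B^2$, where it equals $B$ and $L^2/B$. Hence $\Phi(K)/K^\alpha$ peaks at the first breakpoint if $\alpha\ge\frac23$, and at the second otherwise. The ratio $\min\{K,L\}/K^\alpha$ peaks at $K=L$ with value $L^{1-\alpha}$, which dominates both earlier peaks. At these three points $\log(2K)=O(uH)$, and rounding $K$ costs a constant factor. ∎

Two gaps remain. We do not determine the polynomial factors exactly. For bounded $A$, we place the risk-averse additive term only between $L^{1-2/A}$ and $L$. Neither gap affects the exponential separation.

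# Appendices

## A Preliminaries

We write $\omega=(s,a,s')$ for a transition and $P(\omega)=P(s'|s,a)$. A trajectory has transitions $\omega_1,\dots,\omega_H$ and weight $W=\prod_h w(s_h,a_h)\in[1,L]$. For a nonnegative array $P'$, let

$$Z^\pi(P')=\sum W\prod_{h=1}^HP'(\omega_h), \tag{3}$$

where the sum is over trajectories from $s_1$ that follow $\pi$. By backward induction, a greedy policy for $P'$ attains $\mathrm{opt}_\pi Z^\pi(P')$.

Let $\bar P(y|x)=\frac1A\sum_aP(y|x,a)$ be the kernel of uniformly random play. Let $\rho_m(x,y)$ be the probability that this chain, started at $x$, visits $y$ within $m$ transitions, with $\rho_m(x,x)=1$. Put $\rho(s)=\rho_{H-1}(s_1,s)$.

**Fact 1** (cf. [15]). *If $\hat p$ is the mean of $N$ independent $\mathrm{Ber}(p)$ variables, then each of $\sqrt{\hat p}-\sqrt p$ and $\sqrt p-\sqrt{\hat p}$ exceeds $\sqrt{t/N}$ with probability at most $e^{-t}$.*

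This follows from the Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\ge(\sqrt q-\sqrt p)^2$.

For $P(\omega)>0$, define the relative shrinkage $\varepsilon_k(\omega)=1-\underline P_k(\omega)/P(\omega)$. Set $\varepsilon_k(\omega)=0$ otherwise.

**Lemma 1.** *With probability at least $1-1/K$, the following hold for all $k$ and all $\omega=(s,a,s')$.*

*(a)* $|\sqrt{\hat P_k(\omega)}-\sqrt{P(\omega)}|\le\sqrt{\iota/N_k(s,a)}$.

*(b)* $\underline P_k(\omega)\le P(\omega)$ *and* $P(\omega)\,\varepsilon_k(\omega)^2\le16\iota/N_k(s,a)$.

*(c) Under Algorithm 1, for $k>n$,* $\ \rho(s)P(\omega)\,\varepsilon_k(\omega)^2\le64A\iota^2/n$.

*Proof.* Generate the successive next states of each pair $(s,a)$ in advance. Apply Fact 1 to every transition and every sample size up to $HK$. This gives (a) except with probability $2S^2AHKe^{-\iota}$. For unvisited pairs, (a) holds because $\iota\ge1$.

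Part (a) implies

$$P\ge\underline P_k\ge\big(\sqrt P-2\sqrt{\iota/N_k}\big)_+^2\ge P-4\sqrt{P\iota/N_k},$$

which gives (b).

The exploration episodes are i.i.d., and each visits $(s,a)$ with probability at least $\rho(s)/A$. Except with probability $SAe^{-\iota}$, Fact 1 gives $\sqrt{n\rho(s)/A}\le\sqrt{N_k(s,a)}+\sqrt\iota$ for all pairs and all $k>n$. Hence $n\rho(s)/A\le4\iota N_k(s,a)$, and (c) follows from (b). The failure probabilities sum to at most $1/K$. ∎

**Lemma 2.** *Let $J_k=\mathbb E^{\pi^k}\sum_h1/N_k(s_h,a_h)$, where the expectation is over one trajectory with $N_k$ held fixed. Then $\mathbb E\sum_kJ_k\le2SAH\iota$.*

*Proof.* By the tower property, the left side equals $\mathbb E\sum_{k,h}1/N_k(s_h^k,a_h^k)$. At the $i$-th visit to a pair, $N_k\ge\max\{1,i-H\}$. Each pair therefore contributes at most $H+1+\log(HK)\le2H\iota$. ∎

The last lemma is Le Cam's two-point argument.

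**Lemma 3.** *Let two MDPs have losses $\ell_1,\ell_2$ with $\ell_1(\pi)+\ell_2(\pi)\ge\zeta$ for every $\pi$. Suppose the laws $\mathbb P_1,\mathbb P_2$ of the $K$-episode history, including the chosen policies, satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac12$. Then the expected regret is at least $\zeta K/4$ in one of the MDPs.*

*Proof.* The two regrets are nonnegative and sum to at least $\zeta K$ on every history. By Pinsker's inequality, the measure $\min\{\mathbb P_1,\mathbb P_2\}$ has mass at least $\frac12$. Integrating against it shows that the two expected regrets sum to at least $\zeta K/2$. ∎

We bound divergences by the chain rule and by $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p-p')^2/(p(1-p))$.

## B Proof warmup for Theorem 1

Our goal is to compare the contribution of a transition to (3) with the probability that random play observes it. We first show that once closed walks are controlled, only simple paths matter.

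**Lemma 4** (loop erasure). *Let $m\le H$, and let $Y_1,\dots,Y_m$ be $S\times S$ matrices with $0\le Y_t(x,y)\le Au\,\bar P(y|x)$. Let $c,\lambda\ge1$. Suppose that every product of $j$ consecutive matrices has diagonal entries at most $c\lambda^j$. Then*

$$(Y_1\cdots Y_m)(x,y)\le c^S\,\Gamma\,\lambda^m\rho_m(x,y).$$

*Proof.* The left side is a sum over walks of length $m$ from $x$ to $y$. Split such a walk at its last visit to $x_0=x$, and call the next state $x_1$. Split the remainder at its last visit to $x_1$, and continue. This yields a simple path $x_0,\dots,x_k=y$ with $k\le\min\{m,S-1\}$, together with a possibly empty closed walk at each $x_i$.

Fix the simple path and the times of its $k$ steps. There are at most $H^k$ choices of times. Summing over the closed walks gives at most a product of $k+1$ diagonal entries, which is at most $c^S\lambda^m$. The steps contribute at most $(Au)^k\prod_i\bar P(x_i|x_{i-1})$.

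No simple path from $x$ to $y$ is a prefix of another. The products $\prod_i\bar P(x_i|x_{i-1})$ are therefore probabilities of disjoint events, and they sum to at most $\rho_m(x,y)$. ∎

For all $m\ge0$, let $U_m=\mathcal T_P^m\mathbf 1$ and $M_m=\max_sU_m(s)$. Define the growth rate $\theta=\inf_{m\ge1}M_m^{1/m}\ge1$. The span enters the proof of Theorem 1 only through

$$\theta^H\le M_H\le BZ^*. \tag{4}$$

A *policy matrix* has entries $w(x,\sigma(x))P(y|x,\sigma(x))$ for some map $\sigma$ from states to actions. Every policy matrix satisfies the entrywise bound in Lemma 4.

**Lemma 5.** *For $m\le H$ we have $M_m\le S\Gamma\theta^m$. If $\beta>0$, every product of $j$ policy matrices has diagonal entries at most $\theta^j$.*

*Proof.* We use a standard construction from nonlinear Perron–Frobenius theory [9]. Fix $\lambda>\theta$, choose $N\ge1$ with $M_N\le\lambda^N$, and set $f=\min_{0\le j<N}\lambda^{-j}U_j>0$. Since $\mathcal T_P$ is monotone and positively homogeneous,

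$$\mathcal T_Pf\le\lambda\min_{1\le j\le N}\lambda^{-j}U_j\le\lambda f,$$

where the last step uses $\lambda^{-N}U_N\le\mathbf 1=U_0$.

If each of $j$ nonnegative matrices satisfies $Yf\le\lambda f$, then their product maps $f$ to at most $\lambda^jf$. Its diagonal entries are therefore at most $\lambda^j$.

For $\beta>0$, every policy matrix satisfies $Yf\le\mathcal T_Pf$, and $U_m$ is a product of $m$ policy matrices applied to $\mathbf 1$. For $\beta<0$, some policy matrix satisfies $Yf=\mathcal T_Pf$, and $U_m\le Y^m\mathbf 1$. In both cases, Lemma 4 with $c=1$ gives $M_m\le S\Gamma\lambda^m$. Let $\lambda\downarrow\theta$. ∎

Given $\pi$ and $P'$, let $\nu_h(\omega)$ be the part of the sum (3) that comes from trajectories with $\omega_h=\omega$.

**Lemma 6** (coverage). *Suppose that one of the following holds:*

*(i) $\beta>0$ and $P'=P$;*

*(ii) $\beta<0$, $0\le P'\le P$, and $\pi$ is greedy for $P'$.*

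*Then for all $h$ and $\omega=(s,a,s')$,*

$$\nu_h(\omega)\le\Lambda B\,Z^*\rho(s)P(\omega).$$

*Proof.* **Case $\beta>0$.** Let $Y_t$ be the policy matrix of $\pi_t$. Splitting a trajectory at step $h$ gives

$$\nu_h(\omega)\le(Y_1\cdots Y_{h-1})(s_1,s)\cdot uP(\omega)\cdot M_{H-h}. \tag{5}$$

By Lemmas 4 and 5, the first factor is at most $\Gamma\theta^{h-1}\rho(s)$ and the last is at most $S\Gamma\theta^{H-h}$. Now apply (4).

**Case $\beta<0$.** Let $Z'_t=\mathcal T_{P'}^{H+1-t}\mathbf 1$. Since $P'\le P$, we have $\mathcal T_{P'}^j\mathbf 1\le U_j\le M_j\mathbf 1$. Stationarity then gives, for $t+j\le H+1$,

$$Z'_t=\mathcal T_{P'}^{H+1-t-j}\big(\mathcal T_{P'}^j\mathbf 1\big)\le M_j\,Z'_{t+j}. \tag{6}$$

Define

$$Y_t(x,y)=w(x,\pi_t(x))\,P'(y|x,\pi_t(x))\,\mathbb I\{Z'_{t+1}(y)>0\}.$$

Because $\pi$ is greedy, $Z'_t=Y_tZ'_{t+1}$. The indicators remove only trajectories that contribute zero to (3). Also $Z'_{h+1}\le M_{H-h}\mathbf 1$. Hence (5) holds with these matrices.

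Consider a diagonal entry $d=(Y_t\cdots Y_{t+j-1})(x,x)$. If $Z'_{t+j}(x)=0$, then $d=0$. Otherwise, $d\,Z'_{t+j}(x)\le Z'_t(x)$, so (6) and Lemma 5 give $d\le M_j\le S\Gamma\theta^j$.

Lemma 4 with $c=S\Gamma$ now bounds the first factor in (5) by $(S\Gamma)^S\Gamma\theta^{h-1}\rho(s)$. We conclude as in the first case. ∎

## C Proof of Theorem 1

The exploration episodes and the failure of Lemma 1 cost at most $H(n+1)$ in expectation. Work on the event of Lemma 1, fix $k>n$, and put

$$\eta=8HS\iota\sqrt{A\Lambda B/n}.$$

In either case of Lemma 6, $\sum_\omega\nu_h(\omega)=Z^\pi(P')\le Z^*$, and at most $S^2$ terms of this sum are nonzero. The Cauchy–Schwarz inequality, Lemma 6 and Lemma 1(c) give

$$\sum_{h,\omega}\nu_h(\omega)\varepsilon_k(\omega)\le\sum_h\sqrt{Z^*\sum_\omega\nu_h(\omega)\varepsilon_k(\omega)^2}\le\eta Z^*. \tag{7}$$

For a trajectory, let $X=\sum_h\varepsilon_k(\omega_h)$ and $Q=\prod_h(1-\varepsilon_k(\omega_h))$. Then $Q\in[0,1]$, $1-Q\le X$, and $Z^\pi(\underline P_k)=\mathbb E^\pi[WQ]$ for every $\pi$.

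**Case $\beta>0$.** Let $\pi^*$ be optimal. Since $\underline P_k\le P$ and $\pi^k$ is greedy,

$$Z^{\pi^k}\ge Z^{\pi^k}(\underline P_k)\ge Z^{\pi^*}(\underline P_k)\ge Z^*-\mathbb E^{\pi^*}[WX]\ge(1-\eta)Z^*.$$

The last step is (7) for the pair $(\pi^*,P)$. If $\eta\le\frac12$, then $\ell(\pi^k)\le2\eta/b\le2H\eta$. Otherwise $\ell(\pi^k)\le H\le2H\eta$. Summing over $k$ proves this case.

**Case $\beta<0$.** Write $\pi=\pi^k$. We have $Z^\pi(\underline P_k)\le Z^*$ and

$$1-Q=Q(1-Q)+(1-Q)^2\le QX+X^2.$$

Therefore

$$Z^\pi-Z^*\le\mathbb E^\pi[W(1-Q)]\le\mathbb E^\pi[WQX]+L\,\mathbb E^\pi[X^2].$$

The first term on the right is the left side of (7) for the pair $(\pi,\underline P_k)$. For the second, Lemma 1(b) gives

$$\mathbb E^\pi[X^2]\le H\sum_h\mathbb E^\pi[\varepsilon_k(\omega_h)^2]\le16HS\iota J_k.$$

Using $Z^*\ge1$ and $1/b\le H$, we obtain

$$\ell(\pi^k)\le\frac1b\Big(\frac{Z^\pi}{Z^*}-1\Big)\le H\eta+16H^2S\iota LJ_k.$$

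Sum over $k$ and apply Lemma 2. ∎

## D Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

Work on the event of Lemma 1(a), whose failure costs at most $H$. Let $P^k$ be the kernel chosen in episode $k$. Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of $\pi^k$ under $P$ and $P^k$.

By optimism, $Z^*$ lies between $Z^{\pi^k}$ and $Z^{\pi^k}(P^k)$, both of which are at least $1$. Since $\sqrt{Z^{\pi^k}}=\|\sqrt{W\mathbb P}\|_2$, and likewise for $\mathbb P'$,

$$\ell(\pi^k)\le\frac2b\Big|\sqrt{Z^{\pi^k}(P^k)}-\sqrt{Z^{\pi^k}}\Big|\le\frac{2\sqrt L}{b}\,\big\|\sqrt{\mathbb P'}-\sqrt{\mathbb P}\big\|_2 .$$

Let $\mathbb Q_h$ be the law that uses $P$ for the first $h$ transitions and $P^k$ afterwards. Then

$$\big\|\sqrt{\mathbb Q_h}-\sqrt{\mathbb Q_{h-1}}\big\|_2^2=\mathbb E^{\pi^k}\Big\|\sqrt{P(\cdot|s_h,a_h)}-\sqrt{P^k(\cdot|s_h,a_h)}\Big\|_2^2\le\mathbb E^{\pi^k}\frac{4S\iota}{N_k(s_h,a_h)}.$$

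The triangle and Cauchy–Schwarz inequalities give $\ell(\pi^k)\le4b^{-1}\sqrt{LHS\iota J_k}$. By Lemma 2, $\mathbb E\sum_k\sqrt{J_k}\le\sqrt{2KSAH\iota}$, which completes the proof. ∎

### D.2 Proof of Proposition 2

As in Lemma 1, with probability at least $1-\delta$ we have $0\le P-\underline P\le4\sqrt{P\iota_0/N}$. Let $f>0$ satisfy $\max f\le2B\min f$. At every pair $(s,a)$, the Cauchy–Schwarz inequality gives

$$(P-\underline P)f\le4\sqrt{S\iota_0\,P(f^2)/N}\le\xi\,Pf. \tag{8}$$

Let $\underline Z_h$ be the optimal values for $\underline P$, and let $\pi$ be greedy for $\underline P$. Applying (8) to $Z_{h+1}^*$ and using backward induction gives

$$(1-\xi)^{H+1-h}Z_h^*\le\underline Z_h\le Z_h^*.$$

For $\beta>0$, it follows that $Z^\pi\ge\underline Z_1(s_1)\ge(1-\xi)^HZ^*$.

For $\beta<0$, the bound $(1-\xi)^H\ge\frac12$ shows that (8) also applies to $\underline Z_{h+1}$. A second induction gives $Z^\pi\le(1-\xi)^{-H}\underline Z_1(s_1)\le(1-\xi)^{-H}Z^*$.

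In both cases $\ell(\pi)\le2H\xi/b$. ∎

## E Proof of Theorem 2

We define MDPs $\mathcal M_1,\dots,\mathcal M_A$ on states $o,x,\dagger$ with weights $1,u,1$. The state $\dagger$ is absorbing. From the initial state $o$, every action leads to $x$ with probability $p_0=1/(2K)$ and to $\dagger$ otherwise. In $\mathcal M_j$, action $j$ at $x$ stays there with probability $u^{-2}$ and otherwise leads to $\dagger$. All other actions at $x$ stay there.

**Span.** Always playing $j$ keeps $Z_h^\pi(x)\le u+1$. This follows by induction from

$$u\big(u^{-2}(u+1)+1-u^{-2}\big)=u+1.$$

Hence all optimal values $Z_h^*(s)$ lie in $[1,u+1]$, which is the span bound. Moreover $Z^*\le1+p_0u$.

**Losses.** Fix a policy $\pi$, and let $n_j$ count the steps $h\in\{2,\dots,H\}$ with $\pi_h(x)=j$. In $\mathcal M_j$, the episode spends all these steps at $x$ with probability at least $p_0u^{-2n_j}$, and then has weight $u^{H-1}$. Thus

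$$\ell_j(\pi)\ge\frac1b\log\frac{p_0u^{H-1-2n_j}}{1+p_0u}=H-1-2n_j-\frac{\log(2K+u)}{b}.$$

Since $\sum_jn_j=H-1$, the average of $\ell_j(\pi)$ over $j$ is at least the bracket in Theorem 2. We may assume that the bracket is positive.

**Conclusion.** Fix the internal randomness of the algorithm. In every $\mathcal M_j$, no episode visits $x$ with probability $(1-p_0)^K\ge\frac12$. On this event the observations, and hence the policies played, do not depend on $j$. The expected regret averaged over $j$ is therefore at least $K/2$ times the bracket. Average over the internal randomness and choose the worst $j$. ∎

## F Proof of Theorem 3

### F.1 Construction

Set

$$\theta=(B/B_0)^{1/H},\qquad v=u/\theta,\qquad \gamma=v-1,\qquad q=1/v,\qquad p_0=\theta^{-(H-1)}.$$

We have $\theta\ge1$ and $v^H=LB_0/B\ge e$. Hence $\theta<u$ and $\gamma\ge1/H$.

The initial state is $o$. The actions are $0,1,2$, and they matter only at $x$.

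| State | Weight | Transition |
|---|---|---|
| $o$ | $1$ | to $x$ with probability $p_0$, otherwise to $\dagger$ |
| $\dagger$ | $1$ | absorbing |
| $x$, action $0$ | $u$ | stay with probability $q$, otherwise to $d$ |
| $x$, action $a\in\{1,2\}$ | $u$ | to $y_1$ with probability $p_a$, otherwise to $y_0$ |
| $y_0$ | $\theta$ | to $d$ if $\beta>0$, to $z$ if $\beta<0$ |
| $y_1$ | $u$ | as for $y_0$ |
| $z$ | $u$ | stay with probability $q$, otherwise to $d$ |
| $d$ | $\theta$ | absorbing |

Playing action $1$ or $2$ at $x$ is called a *probe*. Let

$$\kappa=\tfrac14\min\{q,1-q\},\qquad \Delta=\frac{\Phi(K)}{2K\sqrt{uB_0}}\le1.$$

For $i\in\{1,2\}$, the MDP $\mathcal M_i$ has

$$p_i=q+\operatorname{sign}(\beta)\,\kappa(2+\Delta),\qquad p_{3-i}=q+\operatorname{sign}(\beta)\,\kappa(2-\Delta).$$

Both probabilities lie in $[\kappa,1-\kappa]$, and $\kappa\le\frac18$. The divergence between the two MDPs from one probe is therefore at most $(2\kappa\Delta)^2/(\kappa/2)\le\Delta^2$.

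If $B=B_0$, then $p_0=1$ and $q=e^{-b}$. This proves the last claim of the theorem.

### F.2 Values and span

At states other than $o$ and $\dagger$, divide the value $Z$ with $m$ steps remaining by $\theta^m$. Call the result the *normalized value*. The normalized weights are $1$ and $v$.

The normalized value of $d$ is $1$. A step at $z$, or a step at $x$ with action $0$, maps a normalized continuation value $f$ to

$$v(qf+1-q)=f+\gamma.$$

So the successor of $y_0$ and $y_1$ has normalized value $c_m$ with $m$ steps remaining, where $c_m=1$ for $\beta>0$ and $c_m=1+m\gamma$ for $\beta<0$. A probe $a$ with $m\ge2$ steps remaining has normalized value $v(1+p_a\gamma)c_{m-2}$. With one step remaining, every action at $x$ has normalized value $v=1+\gamma$.

Under any policy, all normalized values are therefore at most $v^2(1+H\gamma)\le Hv^3\le B_0/2$. At $o$, the choice of $p_0$ gives $Z_h^\pi(o)\le1+B_0/2\le B_0$. Thus $1\le Z_h^\pi(s)\le\theta^HB_0=B$ everywhere, and the span is at most $D$.

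### F.3 Losses

We have $Z^\pi=1-p_0+F$, where $F$ is the normalized value of $x$ at step $2$. If $\pi$, followed from there, first probes with action $a$ when $m\in\{2,\dots,H-1\}$ steps remain, then

$$F=F(m,a):=(H-1-m)\gamma+v(1+p_a\gamma)c_{m-2}.$$

If it does not probe before the last step, then

$$F=F_\varnothing:=1+(H-1)\gamma=(H-3)\gamma+v(1+q\gamma).$$

Call $\pi$ *early* if $m\ge3$. For such $m$,

$$F(m,a)-F(2,a)=\begin{cases}-(m-2)\gamma\le-\gamma&\text{if }\beta>0,\\ (m-2)\gamma\,[v(1+p_a\gamma)-1]\ge\gamma^2&\text{if }\beta<0.\end{cases}$$

Recall that $F$ is maximized for $\beta>0$ and minimized for $\beta<0$. For either sign, an early probe is worse than the same probe at $m=2$ by at least $1/H^2$.

In $\mathcal M_i$, both $F(2,3-i)$ and $F_\varnothing$ are worse than $F(2,i)$ by at least

$$2v\kappa\gamma\Delta=\tfrac12\gamma\min\{1,\gamma\}\Delta\ge\frac{\Delta}{2H^2}.$$

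Hence $F(2,i)$ is optimal in $\mathcal M_i$, and no policy is optimal in both MDPs.

Since every $Z^\pi\le B_0$, equation (2) gives $\ell(\pi)\ge|Z^\pi-Z^*|/(bB_0)$. With $\zeta_0=1/(2bH^2B_0)$, we obtain

$$\ell_1(\pi)\ge\zeta_0\ \text{ for early }\pi,\qquad \ell_1(\pi)+\ell_2(\pi)\ge\zeta_0\Delta\ \text{ for all }\pi. \tag{9}$$

### F.4 Information

An episode contains at most one probe. Under an early policy, a probe occurs with probability at most $p_0\le uB_0/B$. Under any other policy, a probe requires being at $x$ at step $H-1$. This has probability

$$p_0q^{H-3}=\theta^{-2}u^{-(H-3)}\le uB_0/L.$$

Write $\Phi=\Phi(K)$. If the expected number of early policies in $\mathcal M_1$ is at least $\Phi$, then (9) gives regret at least $\zeta_0\Phi$, which suffices. Otherwise, the chain rule gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\Delta^2uB_0\Big(\frac\Phi B+\frac KL\Big)=\frac14\Big(\frac{\Phi^3}{BK^2}+\frac{\Phi^2}{LK}\Big)\le\frac12 .$$

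By (9) and Lemma 3, the expected regret in one of the two MDPs is at least

$$\frac{\zeta_0\Delta K}{4}=\frac{\Phi}{16\,bH^2B_0^{3/2}u^{1/2}}\ge\frac{\Phi}{46\,bH^{7/2}u^5}.\qquad∎$$

## G Proof of Theorem 4

**Construction.** The states are $x_0,\dots,x_m,y,\dagger$, and the initial state is $x_0$. The state $\dagger$ is absorbing with weight $1$. All other states have weight $u$. Put

$$g=u-1,\qquad\mu=\frac{m}{H-2},\qquad\Delta=\tfrac12\min\{1,\sqrt{G/K}\}.$$

From $x_j$ with $j<m$, either action leads to $x_{j+1}$ with probability $\mu/u$, stays with probability $(1-\mu)/u$, and otherwise leads to $\dagger$. From $x_m$, action $a\in\{1,2\}$ leads to $y$ with probability $p_a$ and otherwise to $\dagger$. The state $y$ leads to $\dagger$. In $\mathcal M_i$, let $p_i=\frac12+\frac\Delta4$ and $p_{3-i}=\frac12-\frac\Delta4$.

**Span.** The values $Z_h^\pi$ at $x_m$ and $y$ are at most $u^2$. For $j<m$,

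$$Z_h^\pi(x_j)=g+(1-\mu)Z_{h+1}^\pi(x_j)+\mu Z_{h+1}^\pi(x_{j+1}).$$

All values therefore lie in $[1,u^2+Hg]\subseteq[1,Hu^2]$.

**Losses.** Let $\tau$ be the time of the $m$-th success in independent $\mathrm{Ber}(\mu)$ trials. The episode reaches $x_m$ at step $t+1$ with probability $u^{-t}\Pr(\tau=t)$, having accumulated weight $u^t$. Hence

$$Z^\pi=c+ug\sum_{t\le H-2}\Pr(\tau=t)\,p_{\pi_{t+1}(x_m)},$$

where $c$ does not depend on $\pi$.

A binomial distribution with integer mean has that mean as its median [12]. Therefore

$$\Pr(\tau\le H-2)=\Pr(\mathrm{Bin}(H-2,\mu)\ge m)\ge\tfrac12.$$

For each $t$, the action $\pi_{t+1}(x_m)$ is the worse action in exactly one of the two MDPs. Using (2), the bound $Z^\pi\le Hu^2$ and $g\ge b$, we get

$$\ell_1(\pi)+\ell_2(\pi)\ge\frac{ug\Delta/4}{bHu^2}\ge\frac{\Delta}{4Hu}.$$

**Information.** Under any policy, an episode reaches $x_m$ with probability at most

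$$\mathbb E\,u^{-\tau}=\Big(\frac{\mu}{g+\mu}\Big)^m=\frac1G.$$

It visits $x_m$ at most once, and a visit contributes divergence at most $\frac43\Delta^2$. Thus $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac43\Delta^2K/G\le\frac13$. Lemma 3 gives expected regret at least $\Delta K/(16Hu)$, which is the stated bound.

If $m=H-2$, then $\mu=1$ and $G=u^{H-2}$. The state $x_j$ can then be occupied only at step $j+1$. When the kernel may depend on the step, $x_0,\dots,x_m$ can be merged into one state, leaving three states and the same bounds. ∎
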